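# Multiclass learning with arbitrary margin: minimax rates and where the bias-variance trade-off remains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax misclassification risk of kernel learning under a source condition and an arbitrary margin condition. One formula gives the risk at every sample size, with constants independent of the number of classes. It is attained by a classifier that does not know the margin, and it cannot be improved for compactly supported Sobolev kernels. Under a hard margin, the exponent obtained by Vigogna, Meanti, De Vito and Rosasco has the best possible dependence on the margin. Under a soft margin of order $\alpha>\sqrt2$, no method attains the rate $(\log n/n)^{\alpha/2}$ suggested by their analysis, even with distribution-dependent constants. The optimal soft-margin rate has a phase transition, beyond which it does not depend on the kernel.

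## 1 Introduction

A classifier can be exactly right while the function it decodes is still far from its target. Vigogna, Meanti, De Vito and Rosasco [1] used this fact to show that, under a hard margin $\delta$, the multiclass bias vanishes for all regularization parameters $\lambda$ below a critical value $\lambda_*$. What remains is an error of the form $\exp(-cn\delta^2\lambda)$. For ridge regression under a source condition of order $s$, they find $\lambda_*\asymp\delta^{1/s}$. They also bound the variance by $(\log n/n)^{\alpha/2}$ under a soft margin of order $\alpha$, and remark that their main theorems should have soft-margin analogues. We ask how far these conclusions can be taken, by any method.

Margin conditions go back to [2], and exponential rates to [3, 4]. The latter were extended to stochastic gradient descent in [5, 6] and to the hinge loss in [7]. For kernel methods with a soft margin, source order $s$ and capacity exponent $\gamma$, the rates we know of that need no further assumption on the inputs come from two arguments. Both give $n^{-(1+\alpha)\theta}$. Uniform estimation [8, 9, 10] gives $\theta=s/(1+2s+\gamma)$. Mean square estimation [11], followed by a comparison inequality [12], gives $\theta=(1+2s)/((2+\alpha)(1+2s+\gamma))$. Minimax lower bounds are known for Hölder classes [4], and for source conditions without a margin [13]. Learning curves under Gaussian design are derived in [14], and margins between soft and hard are studied for nearest neighbors in [15].

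Our first aim is to find the optimal rate for all margin conditions at once. If the probability of a margin at most $t$ is bounded by $\Psi(t)$, the rate is

$$
\mathcal E_\Psi(n)=\sup_{0<t\le1}\ t\,\min\Big\{\Psi(t),\ t^{1/s}\big(nt^{2+1/s}\big)^{-\beta}\Big\}\exp\big(-nt^{2+1/s}\big),
\qquad \frac1\beta=1-\gamma+\frac{\gamma}{1+2s}.
\tag{1}
$$

For a soft margin this is of order $n^{-(1+\alpha)\theta}$, where

$$
\frac1\theta=
\begin{cases}
2+\alpha+\dfrac{2\gamma(1-s\alpha)}{1+2s}, & \alpha<1/s,\\[2mm]
2+1/s, & \alpha\ge1/s.
\end{cases}
\tag{2}
$$

This is strictly faster than both rates above, for every $\alpha>0$. Our second aim is to locate the limits of learning without a bias-variance trade-off. Under a hard margin, the minimax risk follows power laws until $n\asymp\delta^{-2-1/s}$ and only then decays exponentially. Under a soft margin with $\alpha>\sqrt2$, every method misses the rate $(\log n/n)^{\alpha/2}$ on some fixed distribution.

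Section 2 states the assumptions. Section 3 proves pointwise bounds for ridge regression, introduces the classifier, constructs the hard distributions, and derives the main results. Section 4 works out the rates for specific margins, and Section 5 lists what is left open.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when this holds both ways. Unless stated otherwise, constants depend only on the kernel, on the parameters $s,R,\gamma,Q$ below, and on $\alpha$ where it appears. In particular, they do not depend on the sample size or on the number of classes. The order of self-adjoint operators is $\preceq$.

## 2 Setting

Let $(X,Y)$ have distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ and there are $T\ge2$ classes. As in [1, 16], the classes are unit vectors of $\mathbb R^{T-1}$ with pairwise inner products $-1/(T-1)$. A vector $w$ is decoded as $D(w)=\arg\max_y\langle w,y\rangle$.

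We write $\mathcal R(c)=\mathbb P\{c(X)\ne Y\}$, $c_*$ for a Bayes rule, $\mathcal R_*=\mathcal R(c_*)$, and $\eta(x)=\mathbb E[Y\mid X=x]$. The *regret* of a class and the *margin* at a point are

$$
r(x,y)=\rho(c_*(x)\mid x)-\rho(y\mid x),\qquad \Gamma(x)=\min_{y\ne c_*(x)}r(x,y).
$$

Then $\mathcal R(c)-\mathcal R_*=\mathbb E\,r(X,c(X))$, and

$$
\langle\eta(x),c_*(x)-y\rangle=\tfrac{T}{T-1}\,r(x,y)\ge r(x,y).
\tag{3}
$$

A *margin profile* is a non-decreasing function $\Psi:(0,1]\to[0,1]$. The associated margin condition is

$$
\mathbb P\{\Gamma(X)\le t\}\le\Psi(t)\qquad\text{for all }t\in(0,1].
\tag{4}
$$

The hard and soft margins of [1] correspond to $\Psi(t)=\mathbb 1\{t\ge\delta\}$ and $\Psi(t)\asymp t^\alpha$.

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Put $K_x=K(\cdot,x)$. For a probability measure $\nu$ on $\mathcal X$, let $L_\nu=\int K_x\otimes K_x\,d\nu(x)$. We write $L$ when $\nu$ is the law of $X$. Operators act on $\mathcal H^{T-1}$ coordinatewise. We use two assumptions.

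**(i) Source condition.** $\eta=L^sg$ almost surely, for some $g\in\mathcal H^{T-1}$ with $\|g\|_{\mathcal H}\le R$. Here $s\in(0,1/2]$ and $R>0$ are fixed.

**(ii) Capacity of the kernel.** There are $\gamma\in(0,1)$ and $Q$ such that $\operatorname{tr}\big(L_\nu(L_\nu+\lambda)^{-1}\big)\le Q\lambda^{-\gamma}$ for all $\nu$ and all $\lambda>0$.

Assumption (i) is the one used in [1] to quantify $\lambda_*$. We identify $\eta$ with $L^sg$.

Assumption (ii) places no restriction on the distribution. Call $K$ a *Sobolev kernel* if $\mathcal X=[0,1]^d$ and $\mathcal H=W^{m,2}(\mathcal X)$ with equivalent norms, for some $m>d/2$. Such a kernel satisfies (ii) with $\gamma=d/(2m)$. Indeed, the entropy numbers of $W^{m,2}\to C(\mathcal X)$ are $O(j^{-m/d})$ [17], so the eigenvalues of $L_\nu$ are $O(j^{-2m/d})$ uniformly in $\nu$ [18].

We call a Sobolev kernel *compactly supported* if, for some $r_0\in(0,1)$, it is positive when $\|x-x'\|<r_0$ and zero otherwise. Rescaled Wendland kernels are the standard examples [19].

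Let $\mathcal P(\Psi)$ be the set of distributions satisfying (i) and (4). The minimax risk is

$$
\mathcal M_n(\Psi)=\inf_{\widehat c}\ \sup_{\rho\in\mathcal P(\Psi)}\ \mathbb E\,\mathcal R(\widehat c)-\mathcal R_*,
$$

where $\widehat c$ ranges over all classifiers learned from $n$ independent samples $(X_i,Y_i)$.

The ridge estimator is

$$
\widehat f_\lambda=(\widehat L+\lambda)^{-1}\frac1n\sum_iK_{X_i}Y_i,\qquad \widehat L=\frac1n\sum_iK_{X_i}\otimes K_{X_i}.
$$

Finally, we abbreviate

$$
\tau=\tau_n(t)=nt^{2+1/s},\qquad \pi_n(t)=t^{1/s}\tau^{-\beta},\qquad q=\frac1{1-\gamma},
$$

so that $\mathcal E_\Psi(n)=\sup_t t\min\{\Psi(t),\pi_n(t)\}e^{-\tau}$. This is a non-increasing function of real $n>0$. Note that $1<\beta<q$. As a function of $t$, the product $t\pi_n(t)$ is therefore a power with exponent less than $-1$.

## 3 Analysis

The analysis treats each margin level $t$ separately. We show that the inputs of margin at most $t$ on which $\eta$ cannot be estimated to accuracy $t$ have mass about $\min\{\Psi(t),\pi_n(t)\}e^{-\tau}$. We then combine the levels into one classifier, and build distributions on which each level is as hard as the bound allows.

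### 3.1 Bias-variance at a point

The variance at $x$ is governed by the *leverage*

$$
\ell_\lambda(x)=\langle K_x,(L+\lambda)^{-1}K_x\rangle_{\mathcal H}\le1/\lambda .
$$

Applied to the law of $X$, assumption (ii) bounds the mean of the leverage. Applied to conditional laws, it bounds the tail.

**Lemma 1.** *Under (ii), for all $u,\lambda>0$,*

$$
\mathbb P\{\ell_\lambda(X)\ge u\}\le\Big(\frac Q{u\lambda^\gamma}\Big)^q,\qquad
\mathbb E\,e^{-u/\ell_\lambda(X)}\lesssim(u\lambda^\gamma)^{-q}.
$$

*Proof.* Suppose $\{\ell_\lambda(X)\ge u\}$ has probability $\mu>0$, and let $\nu$ be the law of $X$ given this event. Since $L\succeq\mu L_\nu$,

$$
u\mu\le\operatorname{tr}\big(\mu L_\nu(L+\lambda)^{-1}\big)\le\operatorname{tr}\big(\mu L_\nu(\mu L_\nu+\lambda)^{-1}\big)\le Q(\mu/\lambda)^\gamma .
$$

Solving for $\mu$ gives the first claim. If $\xi$ is an independent standard exponential variable, then

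$$
\mathbb E\,e^{-u/\ell_\lambda(X)}=\mathbb P\{\ell_\lambda(X)\ge u/\xi\}\le Q^q(u\lambda^\gamma)^{-q}\,\mathbb E\,\xi^q. \qquad\square
$$

We also need a standard comparison of $\widehat L$ with $L$.

**Lemma 2.** *For $0<\lambda\le1$, the event $\Omega=\{L+\lambda\preceq2(\widehat L+\lambda)\}$ fails with probability at most $4\lambda^{-1}e^{-n\lambda/32}$.*

*Proof.* We use the following Bernstein inequality [20]. Let $S_i$ be independent, identically distributed, centered symmetric matrices with $S_i\preceq1$, $\mathbb ES_i^2\preceq\sigma^2$ and $\operatorname{tr}\mathbb ES_i^2\le k\sigma^2$. Then, for $u>0$,

$$
\mathbb P\Big\{\lambda_{\max}\Big(\frac1n\sum_iS_i\Big)>\sqrt{\frac{2\sigma^2u}n}+\frac u{3n}\Big\}\le\frac{ku}{e^u-u-1}.
$$

The inequality extends to compact operators by compression to increasing finite-dimensional subspaces.

Take $S_i=A(L-K_{X_i}\otimes K_{X_i})A$ with $A=(L+\lambda)^{-1/2}$. Then $S_i\preceq1$ and $\mathbb ES_i^2\preceq\lambda^{-1}ALA$, so we may take $\sigma^2=k=1/\lambda$. For $u=n\lambda/16$ the threshold is below $1/2$, and $A(L-\widehat L)A\preceq1/2$ implies $\Omega$. If $u\ge2.6$, then $u/(e^u-u-1)\le e^{-u/2}$. If $u<2.6$, the claimed bound exceeds one. $\square$

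For $X$ independent of the sample, define

$$
\Delta(t,\lambda)=\mathbb P\big\{\Gamma(X)\le t,\ \|\widehat f_\lambda(X)-\eta(X)\|\ge t/8\big\}.
$$

Under (4), we always have $\Delta(t,\lambda)\le\Psi(t)$.

**Lemma 3.** *Assume (ii), and let $\rho\in\mathcal P(\Psi)$. For $t,\lambda\in(0,1]$,*

$$
\Delta(t,\lambda)\lesssim
\min\big\{\Psi(t),(nt^2\lambda^\gamma)^{-q}\big\}e^{-cnt^2\lambda}
+\frac{\lambda^{1+2s}}{t^2}\,\mathbb 1\{t<32R\lambda^s\}
+\Psi(t)\,\lambda^{-1}e^{-n\lambda/32}.
\tag{5}
$$

*Without (ii), the same bound holds with the minimum replaced by $\Psi(t)$.*

*Proof.* The failure of $\Omega$ accounts for the last term, so we fix inputs $X_1,\dots,X_n$ for which $\Omega$ holds. Write $\widehat f_\lambda-\eta=W-B$, where

$$
B=\lambda(\widehat L+\lambda)^{-1}\eta,\qquad
W(x)=\sum_iw_i(x)\big(Y_i-\eta(X_i)\big),\qquad
w_i(x)=\tfrac1n\langle K_x,(\widehat L+\lambda)^{-1}K_{X_i}\rangle_{\mathcal H}.
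$$

A deviation of at least $t/8$ requires $\|B(X)\|>t/16$ or $\|W(X)\|\ge t/16$.

We start with the bias. Since $2s\le1$, the map $u\mapsto u^{2s}$ is operator monotone. On $\Omega$ this gives $\|(\widehat L+\lambda)^{-s}L^s\|\le2^s$. Hence

$$
\sup_x\|B(x)\|\le\|B\|_{\mathcal H}\le2R\lambda^s,\qquad
\mathbb E_X\|B(X)\|^2\le2\|(\widehat L+\lambda)^{1/2}B\|_{\mathcal H}^2\le4R^2\lambda^{1+2s}.
$$

The first bound excludes $\|B(X)\|>t/16$ when $t\ge32R\lambda^s$. Otherwise, the second bound and Markov's inequality give the middle term of (5).

For the variance, on $\Omega$ we have

$$
\sum_iw_i(x)^2=\tfrac1n\langle K_x,(\widehat L+\lambda)^{-1}\widehat L(\widehat L+\lambda)^{-1}K_x\rangle_{\mathcal H}\le\frac{2\ell_\lambda(x)}n .
$$

Independent centered vectors of a Hilbert space with $\|\xi_i\|\le b_i$ satisfy $\mathbb P\{\|\sum_i\xi_i\|\ge u\}\le2\exp(-u^2/(2\sum_ib_i^2))$ [21, Theorem 3.5]. Take $b_i=2|w_i(x)|$, and put $v=nt^2/8192$. Conditionally on the inputs,

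$$
\mathbb P\{\|W(x)\|\ge t/16\}\le2e^{-2v/\ell_\lambda(x)}\le2e^{-v\lambda}e^{-v/\ell_\lambda(x)}.
$$

The integral of the last factor over $\{\Gamma\le t\}$ is at most $\Psi(t)$. Under (ii), it is also $\lesssim(v\lambda^\gamma)^{-q}$ by Lemma 1. $\square$

The indicator in (5) is the zero-bias phenomenon of [1]. We balance the first two terms for as long as this keeps $\lambda$ above the zero-bias threshold, and we stop at the threshold afterwards:

$$
\lambda_n(t)=c_0\,t^{1/s}\max\big\{1,\ \tau^{-\beta/(1+2s)}\big\},\qquad c_0=\min\{1,(32R)^{-1/s}\}.
\tag{6}
$$

This choice does not involve $\Psi$. The definition of $\beta$ gives $1-\gamma\beta/(1+2s)=(1-\gamma)\beta$. Therefore, when $\tau\le1$ and $\lambda=\lambda_n(t)$,

$$
(nt^2\lambda^\gamma)^{-q}\asymp\frac{\lambda^{1+2s}}{t^2}\asymp\pi_n(t),\qquad \lambda\le\pi_n(t).
\tag{7}
$$

For every value of $\tau$, we also have

$$
n\lambda_n(t)^{1+2s}\asymp\max\{\tau,\tau^{1-\beta}\}\ge1.
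\tag{8}
$$

**Proposition 4.** *Assume (ii), and let $\rho\in\mathcal P(\Psi)$. For $t\in(0,1]$,*

$$
\Delta(t,\lambda_n(t))\lesssim\min\{\Psi(t),\pi_n(t)\}\,e^{-c\tau}.
$$

*Proof.* Put $\lambda=\lambda_n(t)$. If $\pi_n(t)>1$, then $\tau<1$ and the bound $\Delta\le\Psi(t)$ suffices. Otherwise $\lambda\le1$, and Lemma 3 applies. By (8) we have $n\lambda\gtrsim\lambda^{-2s}$, so

$$
\lambda^{-1}e^{-n\lambda/32}\lesssim\lambda e^{-n\lambda/64}.
$$

If $\tau\le1$, then (7) shows that all three terms of (5) are $\lesssim\pi_n(t)$. Together with $\Delta\le\Psi(t)$, this proves the claim.

If $\tau>1$, then $\lambda=c_0t^{1/s}$ and the middle term of (5) vanishes. In the first term,

$$
nt^2\lambda=c_0\tau,\qquad (nt^2\lambda^\gamma)^{-q}\asymp t^{1/s}\tau^{-q}\le\pi_n(t).
$$

The last term is $\lesssim\Psi(t)t^{1/s}e^{-c_0\tau/64}$. It has the required form because $e^{-c_0\tau/128}\lesssim\tau^{-\beta}$. $\square$

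### 3.2 Misclassification by runoff

Different margin levels call for different values of $\lambda$, and the level of a test point is unknown. We therefore go through all levels, discarding at each one the classes that are clearly losing. This adapts successive elimination [22]. Choosing the scale at each point goes back to Lepski [23], and a margin-based choice for nearest neighbors appears in [24].

Let $t_k=2^{-k}$ and $J=\lceil\frac12\log_2n\rceil$, and let $\widehat f^{\,k}$ be the ridge estimator with parameter $\lambda_n(t_k)$. Given $x$, start from $\mathcal Y_{-1}=\mathcal Y$. For $k=0,\dots,J$, set

$$
\mathcal Y_k=\Big\{y\in\mathcal Y_{k-1}:\ \langle\widehat f^{\,k}(x),y\rangle\ge\max_{y'\in\mathcal Y_{k-1}}\langle\widehat f^{\,k}(x),y'\rangle-\frac{t_k}4\Big\}.
$$

These sets are nonempty. The *runoff classifier* $\widehat c(x)$ returns the first element of $\mathcal Y_J$ in a fixed order.

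**Lemma 5.** *Under (4), the runoff classifier satisfies*

$$
\mathbb E\,\mathcal R(\widehat c)-\mathcal R_*\le t_J\Psi(t_J)+\sum_{k=0}^Jt_k\,\Delta(t_k,\lambda_n(t_k)).
$$

*Proof.* Fix $x$ and suppose $r=r(x,\widehat c(x))>0$, so that $\Gamma(x)\le r$. The case $r\le t_J$ contributes at most $t_J\Psi(t_J)$. Otherwise $t_j/2<r\le t_j$ for some $j<J$.

Suppose that $\|\widehat f^{\,k}(x)-\eta(x)\|<t_k/8$ for every $k\le j$. Any two classes are at distance at most $2$. By (3), we then have $\langle\widehat f^{\,k}(x),y-c_*(x)\rangle<t_k/4$ for all $y$ and all $k\le j$. Thus $c_*(x)\in\mathcal Y_j$. Again by (3),

$$
\langle\widehat f^{\,j}(x),c_*(x)-\widehat c(x)\rangle>r-t_j/4>t_j/4 .
$$

Hence $\widehat c(x)\notin\mathcal Y_j$, a contradiction.

So some $k\le j$ has $\|\widehat f^{\,k}(x)-\eta(x)\|\ge t_k/8$, and for this $k$ we have $\Gamma(x)\le r\le t_k$. Taking expectations gives the claim. $\square$

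### 3.3 Least favorable distributions

In this subsection $\mathcal X=[0,1]^d$, and $K$ is continuous and strictly positive definite. This includes the Gaussian kernel and all Sobolev kernels.

For $f\in\mathcal H$, let $[f]_\nu$ be the least norm of a solution of $L_\nu^sg=f$. Equivalently, it is the least $C$ such that $|\langle f,h\rangle_{\mathcal H}|\le C\|L_\nu^sh\|_{\mathcal H}$ for all $h$. By operator monotonicity,

$$
\nu'\ge(1-\epsilon)\nu\quad\Longrightarrow\quad[f]_{\nu'}\le(1-\epsilon)^{-s}[f]_\nu .
\tag{9}
$$

**Lemma 6.** *Let $x_1,\dots,x_N$ be distinct points, each of $\nu$-mass at least $p$, whose Gram matrix satisfies $G\succeq\Lambda>0$. If $f\in\operatorname{span}\{K_{x_i}\}$, then*

$$
[f]_\nu^2\le\Lambda^{-1-2s}p^{-2s}\sum_if(x_i)^2 .
$$

*Proof.* Write $f=\sum_ic_iK_{x_i}$ and $V=\sum_if(x_i)^2=\|Gc\|^2$. Then $\|f\|_{\mathcal H}^2\le V/\Lambda$ and $\|c\|^2\le V/\Lambda^2$. For every $h\in\mathcal H$,

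$$
|\langle f,h\rangle_{\mathcal H}|=\Big|\sum_ic_ih(x_i)\Big|\le\|c\|\,p^{-1/2}\|L_\nu^{1/2}h\|_{\mathcal H}.
$$

Thus $f=L_\nu^{1/2}g$ with $\|g\|_{\mathcal H}^2\le V/(\Lambda^2p)$. Hölder's inequality in the spectral decomposition of $L_\nu$ gives

$$
[f]_\nu\le\|L_\nu^{1/2-s}g\|_{\mathcal H}\le\|f\|_{\mathcal H}^{1-2s}\|g\|_{\mathcal H}^{2s}. \qquad\square
$$

Fix two classes $y_+,y_-$ and a compact convex set $U\subset\mathcal X$. A *finite model* on $U$ is a triple $(\nu,a,\varphi)$. Here $\nu$ is a probability measure with finite support $Z\subset U$, the functions $a,\varphi$ lie in $\operatorname{span}\{K_z:z\in Z\}$, and

$$
0<a\le1\ \text{ on }U,\qquad 0<|\varphi|<a/2\ \text{ on }Z,\qquad [a]_\nu+[\varphi]_\nu<R .
$$

A finite model defines a distribution by $X\sim\nu$ and

$$
\rho(y_\pm\mid x)=\frac{1-a(x)}T+\frac{a(x)\pm\varphi(x)}2,\qquad
\rho(y\mid x)=\frac{1-a(x)}T\quad\text{for the other classes}.
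$$

The classes sum to zero, so $\eta=a\,\frac{y_++y_-}2+\varphi\,\frac{y_+-y_-}2$, and (i) holds. The margin is $\Gamma=|\varphi|$, and the Bayes class is $y_+$ or $y_-$ according to the sign of $\varphi$. The function $a$ keeps both leading probabilities above $a_0/4$, where $a_0=\min_Ua$, however large $T$ is.

Suppose two finite models share $\nu$ and $a$, and that $\varphi(v)>0>\varphi'(v)$ at an atom $v$. The Kullback–Leibler divergence of their label distributions at $x$ is at most their $\chi^2$ divergence, hence at most $2(\varphi(x)-\varphi'(x))^2/a_0$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^\complement)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ [25, Lemma 2.6]. For every learned classifier $\widehat c$, it gives

$$
\mathbb P_\varphi\{\widehat c(v)\ne y_+\}+\mathbb P_{\varphi'}\{\widehat c(v)\ne y_-\}
\ge\frac12\exp\Big(-\frac{2n}{a_0}\int(\varphi-\varphi')^2d\nu\Big).
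\tag{10}
$$

The first construction adds two atoms to a finite model. The atom $v$ has a small margin and may have arbitrarily small mass. The atom $u$ supplies the mass that the source condition requires for a change of sign at $v$. Since $u$ has a large margin, the margin condition does not restrict it.

**Lemma 7.** *Let $(\nu,a,\varphi)$ be a finite model in which $\varphi$ takes both signs on $Z$. There are points $u,v\notin Z$ and positive constants $A,C$ and $\bar t\le1$, depending on this model, with the following property. For all $t,w\in(0,\bar t\,]$, put*

$$
p=At^{1/s},\qquad \nu'=(1-p-w)\nu+p\,\delta_u+w\,\delta_v .
$$

*There are finite models $(\nu',a,\varphi_\pm)$ such that $\varphi_\pm=\varphi$ on $Z$, $\varphi_\pm(v)=\pm t$, and $|\varphi_\pm|\ge\bar t$ on $Z\cup\{u\}$. For every $\widehat c$, one of them satisfies*

$$
\mathbb E\,\mathcal R(\widehat c)-\mathcal R_*\ge\frac{tw}4\exp\big(-Cnt^2(t^{1/s}+w)\big).
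$$

*Proof.* Since $U$ is connected, $\varphi$ has a zero $v\in U$ that is a limit of points of $U$ where $\varphi\ne0$. Note that $v\notin Z$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{K_z:z\in Z\}$. The function $h_u=K_u-\Pi K_u$ vanishes on $Z$. As $u\to v$, we have $h_u(v)\to\|K_v-\Pi K_v\|_{\mathcal H}^2>0$. We can therefore fix $u\in U\setminus Z$ with $h_u(v)>0$ and $0<|\varphi(u)|<a(u)/4$. Set

$$
h=h_u/h_u(v),\qquad \varphi_\pm=\varphi\pm th .
$$

When $p$ and $w$ are small, every point of $Z\cup\{u\}$ has $\nu'$-mass at least $p$. Lemma 6 then gives $[th]_{\nu'}\le C'tp^{-s}=C'A^{-s}$, with $C'$ independent of $A,t,w$. Choose $A$ so that this is less than half of $R-[a]_\nu-[\varphi]_\nu$. By (9), $[a]_{\nu'}+[\varphi_\pm]_{\nu'}<R$ once $\bar t$ is small enough.

Decrease $\bar t$ further, so that

$$
\bar t\,|h(u)|\le|\varphi(u)|/2,\qquad \bar t\le|\varphi(u)|/2,\qquad \bar t\le\min_Z|\varphi|,\qquad \bar t<a_0/2 .
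$$

Then both triples are finite models with the stated values. Finally,

$$
\int(\varphi_+-\varphi_-)^2d\nu'=4t^2\big(p\,h(u)^2+w\big),
$$

and a mistake at $v$ adds at least $tw$ to the risk. The claim follows from (10). $\square$

The second construction handles masses much larger than $t^{1/s}$. It uses Assouad's hypercube method, as in [4].

**Lemma 8.** *Let $K$ be a compactly supported Sobolev kernel, and let $\gamma=d/(2m)$. There are constants $\bar t\in(0,1]$ and $A\ge1$ such that the following holds. If $\Psi(\bar t)=1$, $t\le\bar t$, and $\mu=\min\{\Psi(t),\pi_n(t)\}$ is at least $At^{1/s}$, then $\mathcal M_n(\Psi)\gtrsim t\mu$.*

*Proof.* Take $z=0$, $z'=(r_0/2,0,\dots,0)$ and $Z=\{z,z'\}$, and let $\nu$ be uniform on $Z$. Put $U=\{x\in\mathcal X:\|x-z'\|\le3r_0/4\}$. Then $K_{z'}>0$ on $U$. The function $K_z$ is positive on $Z$ and vanishes on some closed cube $U_0\subset U$. Let $a$ be a small positive multiple of $K_{z'}$ and $\varphi$ a much smaller positive multiple of $K_z$, so that $(\nu,a,\varphi)$ is a finite model with $[a]_\nu+[\varphi]_\nu\le R/4$. Fix $\bar t<\min\{a_0/2,\ \min_Z\varphi\}$.

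Choose $N$ points $x_i$ from a grid of spacing $\asymp N^{-1/d}$ in $U_0$. Any vector $\xi$ of values on $Z\cup\{x_i\}$ is interpolated by a sum of disjoint smooth bumps of radius $\asymp N^{-1/d}$. The squared $W^{m,2}$ norm of this sum is $\lesssim N^{2m/d-1}\|\xi\|^2$. This follows by scaling for integer $m$, and by the interpolation inequality between integer orders otherwise. The least squared $\mathcal H$-norm of an interpolant is $\xi^\top G^{-1}\xi$, so the Gram matrix of $Z\cup\{x_i\}$ satisfies

$$
G\succeq cN^{1-1/\gamma}.
$$

Put $p=\mu/(4N)$ and $\nu'=(1-\mu/4)\nu+p\sum_i\delta_{x_i}$. All atoms have mass at least $p$. For $\sigma\in\{\pm1\}^N$, let $h_\sigma$ be the kernel interpolant of the values $0$ on $Z$ and $\sigma_it$ at $x_i$. With $\omega=\mu/t^{1/s}$, Lemma 6 gives

$$
[h_\sigma]_{\nu'}^2\lesssim N^{(1/\gamma-1)(1+2s)}\,(N/\mu)^{2s}\,Nt^2=N^{(1+2s)/\gamma}\,\omega^{-2s}.
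$$

Now $2s\gamma/(1+2s)=1-1/\beta$. We take $N=\lfloor c_1\omega^{1-1/\beta}\rfloor$, with $c_1$ so small that $[h_\sigma]_{\nu'}\le R/2$. We then take $A$ so large that $\omega\ge A$ implies $N\ge1$.

By (9), every $(\nu',a,\varphi+h_\sigma)$ is a finite model. Its margin equals $t$ on a set of mass $\mu/4\le\Psi(t)$ and exceeds $\bar t$ elsewhere. Hence it belongs to $\mathcal P(\Psi)$.

Changing one sign $\sigma_i$ changes the label distribution only at $x_i$. Since $\omega\le\tau^{-\beta}$, the exponent in (10) is of order

$$
npt^2=\frac{\tau\omega}{4N}\lesssim\tau\omega^{1/\beta}\le1 .
$$

On average over $\sigma$, each $x_i$ is therefore misclassified with probability at least $c$. The average excess risk is at least $cNpt\gtrsim t\mu$. $\square$

**Remark 9.** If $\Psi(t)=1$, compact support is not needed. For any Sobolev kernel, take $Z=\{0\}$, a cube $U$ with vertex $0$ on which $K_0>0$, and a subcube $U_0$ not containing $0$. Let $a$ be a small multiple of $K_0$. Replace $\varphi+h_\sigma$ by the interpolant of the values $t$ at $0$ and $\sigma_it$ at $x_i$. All margins now equal $t$, which $\Psi(t)=1$ allows, and the estimates are unchanged.

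### 3.4 Main results

**Upper bound.** The runoff classifier depends on $n,s,R,\gamma$ and not on the margin profile. The following bound therefore holds for all profiles simultaneously, including the true distribution function of $\Gamma(X)$.

**Theorem 10.** *Assume (ii). For all $n\ge1$, all $T\ge2$, every profile $\Psi$ and every $\rho\in\mathcal P(\Psi)$, the runoff classifier satisfies*

$$
\mathbb E\,\mathcal R(\widehat c)-\mathcal R_*\le C\,\mathcal E_\Psi(cn).
$$

*Proof.* We bound the terms of Lemma 5. Since $nt_J^2\le1$, we have $\tau_n(t_J)\le t_J^{1/s}\le1$ and $\pi_n(t_J)\ge1$. Hence $t_J\Psi(t_J)\le e\,\mathcal E_\Psi(n)$.

Put $a_k=t_k\Psi(t_k)$, $b_k=t_k\pi_n(t_k)$ and $\tau_k=\tau_n(t_k)$. By Proposition 4, it remains to bound

$$
\sum_k\min\{a_k,b_k\}e^{-c\tau_k},
$$

where we may assume $c\le1$.

A term with $\tau_k>1$ is at most $\mathcal E_\Psi(cn/2)e^{-c\tau_k/2}$. The $\tau_k$ form a geometric sequence, so these terms sum to $\lesssim\mathcal E_\Psi(cn/2)$.

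A term with $\tau_k\le1$ has $\min\{a_k,b_k\}\le e\,\mathcal E_\Psi(n)$. Moreover, $a_{k+1}\le a_k/2$ and $b_{k-1}\le b_k/2$. Among these terms, the values $\min\{a_k,b_k\}$ with $a_k\le b_k$ sum to at most twice the first of them. The other values sum to at most twice the last of them. The total is at most $4e\,\mathcal E_\Psi(n)$. $\square$

**Lower bound.** The next theorem applies to every learning method, whatever loss it uses.

**Theorem 11.** *Let $K$ be continuous and strictly positive definite on $[0,1]^d$. There is a constant $\bar t\in(0,1]$ such that the following holds for all $n\ge1$, all $T\ge2$, and every profile with $\Psi(\bar t)=1$.*

*(a) For every $t\le\bar t$,*

$$
\mathcal M_n(\Psi)\ge\frac t4\min\{\Psi(t),t^{1/s}\}\exp\big(-Cnt^{2+1/s}\big).
$$

*(b) If $K$ is a compactly supported Sobolev kernel and $\gamma=d/(2m)$, then*

$$
c\,\mathcal E_\Psi(Cn)\le\mathcal M_n(\Psi)\le C\,\mathcal E_\Psi(cn).
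$$

*For hard-margin profiles, (b) holds for every Sobolev kernel.*

*Proof.* (a) Take a cube $U$ containing a point $z$, so small that $K_z>0$ on $U$. Let $\nu$ be uniform on $z$ and another point $z'\in U$. Let $a$ be a small multiple of $K_z$, and let $\varphi$ interpolate sufficiently small values of opposite signs at $z$ and $z'$. This is a finite model.

If $\Psi(t)=0$ there is nothing to prove. Otherwise apply Lemma 7 with $w=\min\{\Psi(t),t^{1/s}\}$. The resulting distributions have margin $t$ on a set of mass $w\le\Psi(t)$, and margin at least $\bar t$ elsewhere. They belong to $\mathcal P(\Psi)$, and the bound follows.

(b) The upper bound is Theorem 10. For the lower bound, let $\bar t$ be the smaller of the constants in (a) and in Lemma 8. Fix $t\le\bar t$ and put $\mu=\min\{\Psi(t),\pi_n(t)\}$. If $\mu\ge At^{1/s}$, Lemma 8 gives $\mathcal M_n(\Psi)\gtrsim t\mu$. Otherwise $\min\{\Psi(t),t^{1/s}\}\ge\mu/A$, and (a) applies. In both cases, with $C\ge1$,

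$$
\mathcal M_n(\Psi)\gtrsim t\mu\,e^{-C\tau_n(t)}\ge t\min\{\Psi(t),\pi_{Cn}(t)\}\,e^{-\tau_{Cn}(t)}.
$$

For $t>\bar t$, the last expression is at most $1/\bar t$ times its value at $\bar t$. Taking the supremum over $t$ proves (b). A hard-margin profile takes only the values $0$ and $1$, so the last assertion follows from Remark 9. $\square$

**A fixed distribution.** The distributions in Theorem 11 vary with $n$, whereas the constants in [1] may depend on the distribution. To cover such bounds as well, we iterate Lemma 7. This gives an individual lower bound in the sense of [26].

**Theorem 12.** *Let $K$ be continuous and strictly positive definite on $[0,1]^d$. Let $\alpha>0$, and let $\epsilon_n>0$ tend to zero. For every sequence of learned classifiers $\widehat c_n$, there is one distribution that satisfies (i), has $\sup_tt^{-\alpha}\,\mathbb P\{\Gamma(X)\le t\}<\infty$, and obeys*

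$$
\mathbb E\,\mathcal R(\widehat c_n)-\mathcal R_*\ge\epsilon_n\,n^{-\frac{1+\alpha}{2+\min\{\alpha,1/s\}}}\qquad\text{for infinitely many }n .
$$

*Proof.* Denote the right-hand side by $e_n$, and put $S(\rho)=\sup_tt^{-\alpha}\,\mathbb P\{\Gamma(X)\le t\}$. Let $\rho_0$ be the two-point model from the proof of Theorem 11(a). Then $S(\rho_0)<\infty$.

Given $\rho_{k-1}$, apply Lemma 7 to it, with constants $A_k,C_k,\bar t_k$. For a large $n=n_k>n_{k-1}$, take

$$
t=n^{-1/(2+\min\{\alpha,1/s\})},\qquad w=t^\alpha .
$$

Then $nt^2(t^{1/s}+w)\le2$. One of the two resulting models, which we call $\rho_k$, gives $\widehat c_n$ an expected excess risk of at least $\frac14e^{-2C_k}t^{1+\alpha}$. For large $n_k$, this is at least $2e_{n_k}$. The old atoms keep their label distributions. In particular both signs are still present, and the construction can continue.

The total variation distance between $\rho_k$ and $\rho_{k-1}$ is at most $d_k=A_kt^{1/s}+w$. Considering separately margins below $\bar t_k$ and margins at least $\bar t_k$ gives

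$$
S(\rho_k)\le\max\big\{1,\ S(\rho_{k-1})+d_k\bar t_k^{-\alpha}\big\}.
$$

Since $d_k\to0$ as $n_k\to\infty$, we may also require

$$
d_k\le2^{-k}\min\Big\{\bar t_k^{\,\alpha},\ \min_{1\le j<k}\frac{e_{n_j}}{n_j+2}\Big\}.
$$

The $\rho_k$ then converge in total variation to a distribution $\rho$. The label distribution of an atom never changes after the atom is created, so $S(\rho)\le\sup_kS(\rho_k)<\infty$.

To check (i), write $\eta_k=L_k^sg_k$ with $\|g_k\|_{\mathcal H}\le R$. We have $L_k\to L$, and hence $L_k^s\to L^s$, in operator norm. Along a subsequence, $g_k$ converges weakly to some $g$ with $\|g\|_{\mathcal H}\le R$. Along it, $\eta_k\to L^sg$ pointwise. Thus $\eta=L^sg$ at every atom.

Finally, the expected excess risk at sample size $n$ is $(n+2)$-Lipschitz in total variation. Indeed, $\mathbb E\,\mathcal R(\widehat c_n)$ is a probability involving $n+1$ independent examples, and $\mathcal R_*$ is $1$-Lipschitz. Passing from $\rho_j$ to $\rho$ therefore lowers the excess risk at $n_j$ by at most $e_{n_j}$. $\square$

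## 4 Examples

We now evaluate (1) for three families of profiles. Throughout, $\bar t$ is the constant of Theorem 11.

**Hard margin.** Let $\Psi(t)=\mathbb 1\{t\ge\delta\}$ with $\delta\le\bar t$. The equation $\pi_n(t)=1$ has the solution $t_*=n^{-(1+2s)/(2(1+2s+\gamma))}$, at which $\tau\le1$. Since $t\pi_n(t)$ is decreasing,

$$
\mathcal E_\Psi(n)\asymp
\begin{cases}
n^{-\frac{1+2s}{2(1+2s+\gamma)}}, & \delta\le t_*,\\[1mm]
\delta^{1+1/s}\,\big(n\delta^{2+1/s}\big)^{-\beta}\exp\big(-n\delta^{2+1/s}\big), & \delta>t_* .
\end{cases}
$$

For every Sobolev kernel, the minimax learning curve thus has three phases. At first the margin gives no advantage. Next the risk falls as $n^{-\beta}$, which is faster than $1/n$. Exponential decay begins at $n\asymp\delta^{-2-1/s}$. This is the sample size at which $\lambda_n(\delta)$ in (6) stops decreasing and settles at the order of the critical value $\lambda_*$ of [1].

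By Theorem 11(a), the exponent $n\delta^2\lambda_*\asymp n\delta^{2+1/s}$ cannot be improved by more than a constant factor. This holds for any method and any continuous strictly positive definite kernel on the cube.

**Soft margin.** Let $\Psi(t)=\min\{1,(t/\bar t)^\alpha\}$, and put $t_*=n^{-\theta}$ with $\theta$ as in (2).

If $\alpha<1/s$, then $\pi_n(t_*)=t_*^\alpha$ and $\tau_n(t_*)\le1$. The increasing function $t^{1+\alpha}$ meets the decreasing function $t\pi_n(t)$ at $t_*$. If $\alpha\ge1/s$, then $\tau_n(t)=(t/t_*)^{2+1/s}$ and $\pi_n(t_*)\ge t_*^\alpha$, and the exponential factor cuts off the supremum at $t\asymp t_*$. In both cases,

$$
\mathcal E_\Psi(n)\asymp t_*^{1+\alpha}=n^{-(1+\alpha)\theta}.
$$

When $\alpha$ is known, the plug-in classifier of [1] already attains this rate, with a parameter that tends to zero.

**Proposition 13.** *Let $\Psi(t)\lesssim t^\alpha$ and $\rho\in\mathcal P(\Psi)$. If $\alpha<1/s$, assume also (ii). With $\lambda=\lambda_n(t_*)$,*

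$$
\mathbb E\,\mathcal R(D\widehat f_\lambda)-\mathcal R_*\lesssim n^{-(1+\alpha)\theta}.
$$

*Proof.* By (3), the regret of $D\widehat f_\lambda(x)$ is at most $2\|\widehat f_\lambda(x)-\eta(x)\|$. When positive, it is at least $\Gamma(x)$. Splitting the regret into dyadic ranges bounds the expected excess risk by $\sum_{k\ge0}t_k\Delta(t_k,\lambda)$.

The levels $t_k\le t_*$ contribute $\lesssim t_*^{1+\alpha}$, because $\Delta\le\Psi$. For the other levels we use (5), noting that $\lambda\le1$. Its last term decays faster than any power of $n$, since $\lambda\gtrsim n^{-1/(1+2s)}$ by (8).

If $\alpha<1/s$, then (7) bounds the first two terms by $Ct_*^\alpha(t_*/t_k)^2$. If $\alpha\ge1/s$, then $\lambda=c_0t_*^{1/s}$. The middle term vanishes, and the first is $\lesssim t_k^\alpha\exp(-c(t_k/t_*)^2)$. In either case, multiplying by $t_k$ and summing gives $\lesssim t_*^{1+\alpha}$. $\square$

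For $\alpha\ge1/s$, combine Proposition 13 with Theorem 11(a) at $t=\bar t\,t_*$. Every continuous strictly positive definite kernel on the cube then has the same minimax rate,

$$
\mathcal M_n(\Psi)\asymp n^{-(1+\alpha)s/(1+2s)}.
$$

In this range the capacity of the kernel plays no role, and the hardest distributions have four atoms.

We can now compare with the exponent $\alpha/2$ of [1]. From (2), $(1+\alpha)\theta<\alpha/2$ exactly when $\alpha>\alpha_0$, where $\alpha_0\in(0,\sqrt2)$ is the positive solution of

$$
\alpha^2+\frac{2\gamma\alpha(1-s\alpha)}{1+2s}=2 .
$$

For compactly supported Sobolev kernels, the rate $(\log n/n)^{\alpha/2}$ can therefore be improved by a power of $n$ when $\alpha<\alpha_0$. It is unattainable in the minimax sense when $\alpha>\alpha_0$.

For $\alpha>\sqrt2$, the exponent in Theorem 12 is also smaller than $\alpha/2$, so the rate fails on a fixed distribution. That distribution meets both standing assumptions of [1] for ridge regression. Uniform approximation follows from (i), and uniform concentration at fixed $\lambda$ holds for any bounded kernel [8]. Hence Theorem 7 of [1] has no soft-margin analogue with excess risk $O((\log n/n)^{\alpha/2})$. This does not affect Proposition 5 of [1], which bounds only the variance.

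**Intermediate margins.** Consider $\Psi(t)=\min\{1,\exp(\bar t^{-b}-t^{-b})\}$ with $b>0$, a profile of the type introduced in [15]. Up to polynomial factors, the supremum in (1) is governed by the minimum of $t^{-b}+nt^{2+1/s}$. For large $n$, with constants depending also on $b$,

$$
-\log\mathcal E_\Psi(n)\asymp n^{b/(b+2+1/s)}.
$$

## 5 Conclusions

Under a source condition, the optimal misclassification rate for any margin profile is given by (1), and one classifier attains it for all profiles and any number of classes. The zero-bias mechanism of [1] is optimal at margin levels above $n^{-s/(1+2s)}$. At smaller levels, the rate comes from a balance between bias and variance. A hard margin eventually leaves no mass at those levels, whereas a soft margin allows some at every sample size.

Some questions remain. For Sobolev kernels without compact support, such as Matérn kernels, we have matching bounds for hard margins and for $\alpha\ge1/s$, but not for $\alpha<1/s$. The runoff classifier adapts to the margin, but it uses $s$, $R$ and $\gamma$. Finally, our lower bounds apply to the logistic and exponential losses of [1], but we do not know whether those losses attain (1).

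## References

[1] S. Vigogna, G. Meanti, E. De Vito, L. Rosasco. Multiclass learning with margin: exponential rates with no bias-variance trade-off. *ICML*, 2022. arXiv:2202.01773.

[2] E. Mammen, A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.

[3] V. Koltchinskii, O. Beznosova. Exponential convergence rates in classification. *COLT*, 2005.

[4] J.-Y. Audibert, A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[5] L. Pillaud-Vivien, A. Rudi, F. Bach. Exponential convergence of testing error for stochastic gradient methods. *COLT*, 2018.

[6] A. Nitanda, T. Suzuki. Stochastic gradient descent with exponential convergence rates of expected classification errors. *AISTATS*, 2019.

[7] V. Cabannes, S. Vigogna. A case of exponential convergence rates for SVM. *AISTATS*, 2023.

[8] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.* 26, 2007.

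[9] Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.* 26, 2007.

[10] V. Cabannes, A. Rudi, F. Bach. Fast rates for structured prediction. *COLT*, 2021.

[11] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[12] P. L. Bartlett, M. I. Jordan, J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101, 2006.

[13] J. Lai, Z. Li, D. Huang, Q. Lin. The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148, 2024.

[14] H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655, 2022.

[15] L. Yang, S. Shafaei, C. Lan. Near-exponential convergence rates for kNN classification based on Boltzmann margin. arXiv:2606.10361, 2026.

[16] Y. Mroueh, T. Poggio, L. Rosasco, J.-J. Slotine. Multiclass learning with simplex coding. *NIPS*, 2012.

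[17] M. Sh. Birman, M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[18] I. Steinwart, D. Hush, C. Scovel. Optimal rates for regularized least squares regression. *COLT*, 2009.

[19] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[20] D. Hsu, S. M. Kakade, T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.* 17, 2012.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[22] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7, 2006.

[23] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

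[24] A. Balsubramani, S. Dasgupta, Y. Freund, S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.

[25] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[26] A. Antos, G. Lugosi. Strong minimax lower bounds for learning. *Mach. Learn.* 30, 1998.
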